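\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\MtP}{\mathrm{MtP}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\title{Coagulation-Fragmentation Duality for Coupled Mixed Poisson Species Sampling Models by Composition of Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
James~\cite{James25} extended Pitman's coagulation-fragmentation duality to several groups and general subordinators, through a compound Poisson representation of four coupled count processes. We give a short, self-contained proof of this representation for independent driftless subordinators with arbitrary nonzero L\'evy measures. A Poisson process read at a subordinator is a random walk read at another Poisson process. Using this fact twice writes the counts as a composition of two independent random walks and a Poisson clock, almost surely and at all times. The two sides of the duality are the two ways of bracketing the composition. We deduce the coupled mass partitions and bridges, the joint partition probabilities and the L\'evy process lift. One further assertion of~\cite{James25}, that the normalized lift consists of homogeneous fragmentations, coalescents and Fleming-Viot processes, is not recovered: we show that it fails for stable subordinators.
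\end{abstract}

\tableofcontents

\section{Introduction}

Exchangeable random partitions describe how a sample divides into species, and a nested pair of them describes a further division into subspecies. Such a pair can be generated by merging the blocks of the fine partition, or by splitting those of the coarse one. Pitman~\cite{Pit99} found both operations explicitly for the two-parameter Poisson-Dirichlet laws of Pitman and Yor~\cite{PY97}. James~\cite{James25} obtained a version for $J\ge1$ groups, in which the species are the jumps of a subordinator $\sigma_0$ and the subspecies in group $j$ are the jumps of a subordinator $\sigma_j$ run on the clock $\sigma_0$. His main result, \cite[Theorem~2.1]{James25}, is a compound Poisson representation of the sample, followed by four implications.

This paper gives a simpler proof. As in~\cite{James25}, the subordinators are independent and have no drift or killing. Their L\'evy measures are nonzero, and may be finite or have atoms. We prove the following.

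\begin{enumerate}
\item \textbf{The compound Poisson representation} (Theorem~\ref{thm:main}). It is obtained as an almost sure identity, for all times of $\sigma_0$ at once. The proof is two applications of one elementary lemma.
\item \textbf{The duality of partitions, masses and bridges} (Theorem~\ref{thm:eppf}, Corollary~\ref{cor:times}, Proposition~\ref{prop:bridges}). These are the first three implications. Statements about normalized masses hold where the total masses are positive.
\item \textbf{The lift to continuous time} (Proposition~\ref{prop:lift}). The system is a L\'evy process driven by a single Poisson random measure, with nested partitions in duality at every time. This is the fourth implication, except for its identification of the normalized processes with fragmentations, coalescents and Fleming-Viot processes. Proposition~\ref{prop:counter} gives a counterexample to that identification.
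\end{enumerate}

\subsection{The Coupled System as a Composition of Random Walks}

Let $N_j$ be a Poisson process whose rate is the sampling effort in group $j$. The number of individuals sampled in that group from the species born by time $t$ is $N_j(\sigma_j(\sigma_0(t)))$. Lemma~\ref{lem:disc} moves a Poisson process past a subordinator, which becomes a random walk:
\[
N_j\circ\sigma_j=W_j\circ M_j,\qquad M_j\circ\sigma_0=R_j\circ\varphi .
\]
Here $M_j$ and $\varphi$ are Poisson processes. The steps of $W_j$ count individuals per subspecies, and the steps of $R_j$ count subspecies per species. Hence
\begin{equation}\label{eq:assoc}
N_j\circ\sigma_j\circ\sigma_0\;=\;W_j\circ(R_j\circ\varphi)\;=\;(W_j\circ R_j)\circ\varphi .
\end{equation}
The middle expression lists the subspecies, and $R_j\circ\varphi$ is James's allocation process. The last expression lists the species, and the steps of $W_j\circ R_j$ are the totals of his fragmenting processes.

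\subsection{The Mixed Poisson Perspective and Earlier Work}

The proof in~\cite{James25} takes the laws of two of the four components from James, Lee and Pandey~\cite[Proposition~3.2, Theorem~3.1]{JLP25}. That paper conditions on $\sigma_0$ and decomposes the sample separately over each of its jumps. It then applies the multivariate Indian buffet calculus of~\cite{James17} to the resulting infinite array. The coupling supplies the other two components. The partition formulas in \cite[Sections~2.2--2.9]{James25} draw on further posterior results from~\cite{JLP25}.

The closest argument to ours is that of Pandey and Dukkipati~\cite[Section~3]{PD16}. For groups with a common L\'evy measure, they integrate out the group measures given the base measure, and then the base measure, obtaining a two-stage sampling scheme in law. We keep this order of the two stages. We also claim no novelty for Lemma~\ref{lem:disc}. It is a vector form of Pitman's discretization of a subordinator~\cite{Pit97}; see also~\cite{OT15}.

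The simplification comes from discretizing each $\sigma_j$ \emph{on its own time axis, before $\sigma_0$ is introduced}. The first stage then involves no conditioning and no atomic base measure, and it yields a single iid list for each group. The second stage cuts that list into consecutive runs. The independence of the two stages and the agreement of the two indexings of the counts are then immediate. No posterior calculation is needed, here or for the partition formulas.

For those formulas we use familiar devices: the passage from compound Poisson sums to Gibbs partitions~\cite[Chapter~1]{Pit06}, the chain rule over set partitions~\cite{Hardy}, and a gamma integral as in~\cite{JLP09}. Partition laws for related hierarchical models appear in~\cite{CLOP19,CDS25}.

\subsection{Outline}

Section~\ref{sec:main} constructs the system and proves the representation and the partition duality. Section~\ref{sec:bridges} treats mass partitions and bridges. Section~\ref{sec:stable} checks the formulas by recovering Pitman's identity. Section~\ref{sec:dynamic} concerns continuous time.

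\section{The Four Part Coupled Duality}\label{sec:main}

For $j=0,\dots,J$ let $\tau_j$ be a nonzero measure on $(0,\infty)$ with $\int\min(s,1)\tau_j(ds)<\infty$. For $\gamma>0$ and $c\ge1$ put
\[
\psi_j(\gamma)=\int(1-e^{-\gamma s})\,\tau_j(ds),\qquad
\psi_j^{(c)}(\gamma)=\int s^ce^{-\gamma s}\,\tau_j(ds)=-\Big(-\frac{d}{d\gamma}\Big)^c\psi_j(\gamma).
\]
We write $\Psi_0$ for $\psi_0$. The mixed truncated Poisson law $\MtP(\tau_j,\gamma)$ gives mass $\gamma^c\psi_j^{(c)}(\gamma)/(c!\,\psi_j(\gamma))$ to $c=1,2,\dots$. Fix sampling efforts $\bg=(\gamma_1,\dots,\gamma_J)\in(0,\infty)^J$ and set $\gamma_0=\sum_{j=1}^J\psi_j(\gamma_j)$.

Besides restriction, mapping and superposition, we use two textbook facts about Poisson random measures (PRMs); see~\cite{Kingman}.
\begin{itemize}
\item[(P1)] If the points $x$ of a PRM with mean $\mu$ receive conditionally independent marks with laws $\kappa(x,\cdot)$, the marked points form a PRM with mean $\mu(dx)\kappa(x,dm)$.
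\item[(P2)] In a PRM with mean $dt\otimes\mu$ on $(0,\infty)\times E$, where $0<\mu(E)<\infty$, the times form a Poisson process of rate $\mu(E)$. The marks, listed in time order, are iid with law $\mu/\mu(E)$ and independent of the times.
\end{itemize}

\subsection{Construction of the Coupled Processes}\label{sec:construct}

A \emph{tagged subordinator} with L\'evy measure $\tau$ is given by a PRM of triples (time, size, tag) with mean $dt\,\tau(ds)\,du$ on $(0,\infty)^2\times(0,1)$. Its value $\sigma(t)$ is the sum of the sizes up to time $t$. The \emph{interval} of a jump at time $t$ is $(\sigma(t-),\sigma(t)]$. These intervals are disjoint, and those of the jumps up to time $t$ have total length $\sigma(t)$. So they cover $(0,\infty)$ up to a Lebesgue null set.

Take tagged subordinators $\sigma_0,\dots,\sigma_J$ with L\'evy measures $\tau_0,\dots,\tau_J$, and unit rate PRMs $\mathcal N_1,\dots,\mathcal N_J$ on $(0,\infty)^2$, all independent.
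\begin{itemize}
\item A \emph{species} $l$ is a jump of $\sigma_0$, with birth time $t_l$, size $\lambda_l$ and tag $Y_l$.
\item Its \emph{subspecies} in group $j$ are the jumps of $\sigma_j$ whose times lie in the interval of $l$. They have sizes $s_{j,k,l}$ and tags $U_{j,k,l}$.
\item An \emph{individual} of group $j$ is a point of $\mathcal N_j$, with coordinates called position and arrival time. It belongs to the subspecies whose interval contains its position.
\end{itemize}
By independence, almost surely no jump time of $\sigma_j$ and no position falls in the relevant null set. Thus every individual has a subspecies, and every subspecies has a species.

Let $\mathscr P_{j,k,l}$ count the individuals of subspecies $(j,k,l)$ that arrive by time $\gamma_j$. Given $\sigma_0$, the families $(s_{j,k,l},U_{j,k,l})_k$ are independent PRMs with means $\lambda_l\tau_j(ds)\,du$. Given all the subordinators, the $\mathscr P_{j,k,l}$ are independent $\mathrm{Poisson}(\gamma_js_{j,k,l})$ variables. For $t\ge0$ and $y\in[0,1]$ define
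\begin{equation}\label{eq:system}
\begin{pmatrix} I_j(t,y)\\[3pt] \mathscr A_j(t,y)\\[3pt] \mathscr F_{j,l}(y)\\[3pt] Z_j(t,y)\end{pmatrix}
:=
\begin{pmatrix}
\sum_{l:t_l\le t}\mathscr F_{j,l}(y)\\[3pt]
\sum_{l:t_l\le t}\sum_k\I{\mathscr P_{j,k,l}>0}\I{Y_l\le y}\\[3pt]
\sum_k\mathscr P_{j,k,l}\I{U_{j,k,l}\le y}\\[3pt]
\sum_{l:t_l\le t}\mathscr F_{j,l}(1)\I{Y_l\le y}
\end{pmatrix}.
\end{equation}
These are the fine, allocation, fragmenting and coarse processes. At $t=1$ they are the system \cite[(1.1)]{James25}. Its fine-to-coarse form in \cite[Section~2.1]{James25} lists the same subspecies by a single index, each carrying the tag of its species.

\subsection{The Compound Poisson Representation}

\begin{lem}[Discretization, cf.~\cite{Pit97}]\label{lem:disc}
Let $\sigma$ be a tagged subordinator with L\'evy measure $\tau\neq0$ and Laplace exponent $\psi$. Let $N=(N_1,\dots,N_d)$ be independent Poisson processes with rates $a_i>0$, independent of $\sigma$, and put $a=\sum_ia_i$. Call a jump of $\sigma$ \emph{seen} if $N$ has a nonzero increment over its interval. Let $M(t)$ count the seen jumps up to time $t$, and let $H_\ell,\tilde Y_\ell,X_\ell$ be the size, tag and increment of the $\ell$th one.

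Then $M$ is a Poisson process of rate $\psi(a)$, the tags are uniform, and
\begin{equation}\label{eq:HX}
\Pb(H_\ell\in dh,\,X_\ell=x)=\frac{e^{-ah}\,\tau(dh)}{\psi(a)}\prod_{i=1}^d\frac{(a_ih)^{x_i}}{x_i!},\qquad x\in\mathbb N_0^d\setminus\{0\}.
\end{equation}
The process $M$, the pairs $(H_\ell,X_\ell)$ and the tags $\tilde Y_\ell$ are mutually independent. Almost surely, $N(\sigma(t))=X_1+\dots+X_{M(t)}$ for all $t$.
\end{lem}

\begin{proof}
Given $\sigma$, the increments of the $N_i$ over the jump intervals are independent, and are $\mathrm{Poisson}(a_ih)$ for a jump of size $h$. By (P1), the quadruples (time, size, tag, increment) form a PRM with mean
\[
dt\;\tau(dh)\;du\;e^{-ah}\prod_i\frac{(a_ih)^{x_i}}{x_i!}.
\]
The part with $x\ne0$ has mass $\int(1-e^{-ah})\tau(dh)=\psi(a)\in(0,\infty)$ per unit time. Applying (P2) to this part gives the laws and the independence. The last identity holds because $N$ almost surely has no point outside the jump intervals.
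\end{proof}

Write $|x|=\sum_ix_i$. By the multinomial theorem, \eqref{eq:HX} says that $(H_\ell,|X_\ell|)$ has the law \eqref{eq:HX} with $d=1$ and rate $a$, and that given this pair $X_\ell$ is multinomial with cell probabilities $a_i/a$. In particular $|X_\ell|\sim\MtP(\tau,a)$.

Call a species or subspecies \emph{sampled} if, in some group $j$, one of its individuals arrives by time $\gamma_j$.

\begin{thm}[Unified Compound Poisson Representation; Theorem~2.1 of~\cite{James25}]\label{thm:main}
The probability space of Section~\ref{sec:construct} carries the following mutually independent objects:
\begin{itemize}
\item a Poisson process $\varphi$ of rate $\Psi_0(\gamma_0)$;
\item pairs $(H_\ell,X_\ell)$, $\ell\ge1$, with $X_\ell=(X_{1,\ell},\dots,X_{J,\ell})$, each having the law \eqref{eq:HX} for $\tau=\tau_0$ and $a_j=\psi_j(\gamma_j)$;
\item counts $C_{j,k}\sim\MtP(\tau_j,\gamma_j)$ and uniform tags $\tilde U_{j,k}$, $\tilde Y_\ell$.
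\end{itemize}
Put $R_j(\ell)=X_{j,1}+\dots+X_{j,\ell}$, and for $1\le k\le X_{j,\ell}$ re-index by
\begin{equation}\label{eq:reindex}
(C_{j,k,\ell},\tilde U_{j,k,\ell})=(C_{j,R_j(\ell-1)+k},\,\tilde U_{j,R_j(\ell-1)+k}).
\end{equation}
Almost surely, for all $t$, $y$ and $j$, exactly $\varphi(t)$ sampled species are born by time $t$, the $\ell$th has size $H_\ell$ and tag $\tilde Y_\ell$, and
\begin{equation}\label{eq:rep}
\begin{pmatrix} I_j(t,y)\\[4pt] \mathscr A_j(t,y)\\[4pt] \mathscr F^{(H_\ell)}_{j,\ell}(y)\\[4pt] Z_j(t,y)\end{pmatrix}
=
\begin{pmatrix}
\sum_{k=1}^{\mathscr A_j(t,1)}C_{j,k}\I{\tilde U_{j,k}\le y}=\sum_{\ell=1}^{\varphi(t)}\mathscr F^{(H_\ell)}_{j,\ell}(y)\\[4pt]
\sum_{\ell=1}^{\varphi(t)}X_{j,\ell}\I{\tilde Y_\ell\le y}\\[4pt]
\sum_{k=1}^{X_{j,\ell}}C_{j,k,\ell}\I{\tilde U_{j,k,\ell}\le y}\\[4pt]
\sum_{\ell=1}^{\varphi(t)}\big(\sum_{k=1}^{X_{j,\ell}}C_{j,k,\ell}\big)\I{\tilde Y_\ell\le y}
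\end{pmatrix}.
\end{equation}
Here $\mathscr F^{(H_\ell)}_{j,\ell}$ is the fragmenting process of the $\ell$th sampled species. Those of all other species vanish.
\end{thm}

\begin{proof}
The process $N_j(v)=\mathcal N_j((0,v]\times(0,\gamma_j])$ is Poisson of rate $\gamma_j$. Apply Lemma~\ref{lem:disc} to $(\sigma_j,N_j)$, with $d=1$. The seen jumps are the sampled subspecies of group $j$. They are counted by a Poisson process $M_j$ of rate $\psi_j(\gamma_j)$, and their counts and tags form a list $(C_{j,k},\tilde U_{j,k})_{k\ge1}$ with the stated law. The $J$ lists, the processes $M_1,\dots,M_J$ and $\sigma_0$ are mutually independent.

Now apply the lemma to $\sigma_0$ and $(M_1,\dots,M_J)$, with $d=J$. The seen jumps are the sampled species, and we obtain $\varphi$, $(H_\ell,X_\ell)$ and $\tilde Y_\ell$ with the stated laws. They are functions of $\sigma_0,M_1,\dots,M_J$, so they are independent of the lists.

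The lemma also gives $M_j\circ\sigma_0=R_j\circ\varphi$. Thus $M_j$ rises from $R_j(\ell-1)$ to $R_j(\ell)$ across the interval of the $\ell$th sampled species. The sampled subspecies of that species in group $j$ are therefore entries $R_j(\ell-1)+1,\dots,R_j(\ell)$ of the $j$th list, as in \eqref{eq:reindex}. Deleting the zero terms from \eqref{eq:system} leaves \eqref{eq:rep}.
\end{proof}

\begin{rem}[The Two Indexings]
Given $\varphi$ and $(H_\ell,X_\ell,\tilde Y_\ell)_{\ell\ge1}$, the variables \eqref{eq:reindex} are distinct entries of independent iid lists, so they have the same laws and independence as the lists. With $W_j(k)=C_{j,1}+\dots+C_{j,k}$, the first and last rows of \eqref{eq:rep} at $y=1$ are the two bracketings in \eqref{eq:assoc}.
\end{rem}

\subsection{The Poissonized Joint EPPF Duality}\label{sec:eppf}

Take $t=1$, and put $S_0=\sigma_0(1)$ and $S_j=\sigma_j(S_0)$. In group $j$, number the individuals with positions in $(0,S_j]$ as $(j,1),(j,2),\dots$ in order of arrival. For $\bn\in\mathbb N_0^J$ let $[\bn]=\{(j,i):1\le i\le n_j\}$. When these individuals exist, let $\Pi^{(1)}$ and $\Pi^{(2)}$ be their partitions by subspecies and by species. We compute the joint exchangeable partition probability function (EPPF).

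Call a pair $(\pi^{(1)},\pi^{(2)})$ of partitions of $[\bn]$ \emph{admissible} if $\pi^{(1)}$ refines $\pi^{(2)}$ and each of its blocks lies in one group. Let $K$ and $r$ be the numbers of fine and coarse blocks, and let $x_B$ be the number of fine blocks in the coarse block $B$. For a fine block $b$ in group $j$ put $\psi_b=\psi_j^{(|b|)}(\gamma_j)$. Define
\begin{equation}\label{eq:w}
w_{\bg}(\pi^{(1)},\pi^{(2)})=e^{-\Psi_0(\gamma_0)}\prod_{B\in\pi^{(2)}}\Psi_0^{(x_B)}(\gamma_0)\prod_{b\in\pi^{(1)}}\psi_b .
\end{equation}
Let $\nu(d\mathbf z,d\lambda)=\tau_0(d\lambda)\prod_{j=1}^J\Pb(\sigma_j(\lambda)\in dz_j)$, and let $n_{j,B}$ be the number of elements of $B$ in group $j$. The normalizing constants are
\[
D_{\bn}=\E\prod_{j=1}^JS_j^{n_j}e^{-\gamma_jS_j},\qquad
m_K=\E\big[S_0^Ke^{-\gamma_0S_0}\big],\qquad
\kappa_B=\int\prod_{j=1}^Jz_j^{n_{j,B}}e^{-\gamma_jz_j}\,\nu(d\mathbf z,d\lambda).
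\]
They are positive because no $\tau_j$ is zero. Write $\mathbf Z=(Z_j(1,1))_{j=1}^J$.

\begin{thm}[Poissonized Duality]\label{thm:eppf}
Given $\mathbf Z=\bn$, an admissible pair has probability
\begin{equation}\label{eq:duality}
p_{\mathrm{coag}}\,p_{\mathrm{fine}}=\frac{w_{\bg}(\pi^{(1)},\pi^{(2)})}{D_{\bn}}=p_{\mathrm{frag}}\,p_{\mathrm{coarse}},
\end{equation}
where
\begin{align*}
p_{\mathrm{fine}}&=\frac{m_K}{D_{\bn}}\prod_{b}\psi_b,&
p_{\mathrm{coag}}&=\frac{e^{-\Psi_0(\gamma_0)}}{m_K}\prod_B\Psi_0^{(x_B)}(\gamma_0),\\
p_{\mathrm{coarse}}&=\frac{e^{-\Psi_0(\gamma_0)}}{D_{\bn}}\prod_B\kappa_B,&
p_{\mathrm{frag}}&=\prod_B\frac{\Psi_0^{(x_B)}(\gamma_0)\prod_{b\subseteq B}\psi_b}{\kappa_B}.
\end{align*}
Under the same conditioning, $p_{\mathrm{fine}}$ and $p_{\mathrm{coarse}}$ are the laws of $\Pi^{(1)}$ and $\Pi^{(2)}$. The kernel $p_{\mathrm{coag}}$ is the law of $\Pi^{(2)}$ given $\Pi^{(1)}$, and $p_{\mathrm{frag}}$ is the law of $\Pi^{(1)}$ given $\Pi^{(2)}$.
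\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, the probability that $\varphi(1)=r$, and that $X_\ell=x_\ell$ and $C_{j,k,\ell}=c_{j,k,\ell}$ for $\ell\le r$, is
\[
\frac{e^{-\Psi_0(\gamma_0)}}{r!}\prod_{\ell=1}^r\Bigg[\Psi_0^{(|x_\ell|)}(\gamma_0)\prod_{j=1}^J\frac1{x_{j,\ell}!}\prod_{k=1}^{x_{j,\ell}}\frac{\gamma_j^{c_{j,k,\ell}}\psi_j^{(c_{j,k,\ell})}(\gamma_j)}{c_{j,k,\ell}!}\Bigg],
\]
since the powers of $\Psi_0(\gamma_0)$ and $\psi_j(\gamma_j)$ cancel. Given the subordinators and the positions of the sampled individuals, their arrival times are independent and uniform on $(0,\gamma_j]$. So each assignment of the labels $[\bn]$ to the listed subspecies, respecting groups and counts, has probability $\prod c_{j,k,\ell}!/\prod n_j!$. An admissible pair arises from exactly $r!\prod x_{j,\ell}!$ labelled lists: order the coarse blocks, then the fine blocks of each group within each coarse block. Multiplying,
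\begin{equation}\label{eq:joint}
\Pb\big(\mathbf Z=\bn,\ \Pi^{(1)}=\pi^{(1)},\ \Pi^{(2)}=\pi^{(2)}\big)=w_{\bg}(\pi^{(1)},\pi^{(2)})\prod_j\frac{\gamma_j^{n_j}}{n_j!}.
\end{equation}
Given the subordinators, the coordinates of $\mathbf Z$ are independent $\mathrm{Poisson}(\gamma_jS_j)$ variables. Hence $\Pb(\mathbf Z=\bn)=D_{\bn}\prod_j\gamma_j^{n_j}/n_j!$, which gives the middle term of \eqref{eq:duality}.

It remains to sum \eqref{eq:w} over each argument. Put $\partial_B=\prod_{(j,i)\in B}(-\partial/\partial\gamma_j)$. For smooth $f$ and $g$ the chain rule reads
\begin{equation}\label{eq:chain}
\partial_B(f\circ g)=\sum_{\pi\text{ partition of }B}\Big(\big(-\tfrac{d}{du}\big)^{|\pi|}f\Big)(g)\prod_{b\in\pi}(-\partial_bg).
\end{equation}
This follows by induction: a new derivative either acts on $f$ and opens a block, or acts on a factor and joins its block.

First use \eqref{eq:chain} in one variable, with $K$ derivatives, $f(u)=e^{-u}$ and $g=\Psi_0$. Since $e^{-\Psi_0(u)}=\E e^{-uS_0}$, we get
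\[
m_K=e^{-\Psi_0(\gamma_0)}\sum_{\pi\text{ partition of }\{1,\dots,K\}}\ \prod_{A\in\pi}\Psi_0^{(|A|)}(\gamma_0).
\]
So the sum of $w_{\bg}$ over $\pi^{(2)}$ is $m_K\prod_b\psi_b$.

Next take $f=-\Psi_0$ and $g=\sum_j\psi_j(\gamma_j)$. Then $-\partial_bg$ is $\psi_b$ if $b$ lies in one group, and zero otherwise. Differentiating $\Psi_0(g)=\int(1-e^{-\bg\cdot\mathbf z})\,d\nu$ shows that the left side of \eqref{eq:chain} is $\kappa_B$. Thus
\[
\kappa_B=\sum_\pi\Psi_0^{(|\pi|)}(\gamma_0)\prod_{b\in\pi}\psi_b,
\]
summed over the partitions of $B$ with each block in one group. So the sum of $w_{\bg}$ over $\pi^{(1)}$ is $e^{-\Psi_0(\gamma_0)}\prod_B\kappa_B$.

Dividing the two sums by $D_{\bn}$ gives the marginal laws. Dividing $w_{\bg}$ by them gives the kernels.
\end{proof}

\subsection{Arrival Times and the Marginalized Duality}

Suppose that all $n_j\ge1$, and let $\mathbf T_{\bn}$ be the vector of arrival times of the individuals $(j,n_j)$. It is finite on the event $\Omega_+=\{S_j>0\text{ for all }j\}$.

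\begin{cor}[The Joint EPPF]\label{cor:times}
On $\Omega_+$, the triple $(\Pi^{(1)},\Pi^{(2)},\mathbf T_{\bn})$ has the subprobability density
\begin{equation}\label{eq:times}
w_{\bg}\prod_j\frac{\gamma_j^{n_j-1}}{\Gamma(n_j)}=p_{\mathrm{coag}}\,p_{\mathrm{fine}}\,f_{\bn}(\bg)=p_{\mathrm{frag}}\,p_{\mathrm{coarse}}\,f_{\bn}(\bg),
\end{equation}
where $f_{\bn}(\bg)=D_{\bn}\prod_j\gamma_j^{n_j-1}/\Gamma(n_j)$ is the density of $\mathbf T_{\bn}$. Given $\Omega_+$, the nested partitions are infinitely exchangeable within each group, and their joint EPPF is the integral of \eqref{eq:times} over $\bg\in(0,\infty)^J$, divided by $\Pb(\Omega_+)$.
\end{cor}

\begin{proof}
Condition on the subordinators, on $\Omega_+$. The arrivals in group $j$ form a Poisson process of rate $S_j$. Independently of the arrival times, successive individuals choose subspecies $(j,k,l)$ independently with probabilities $s_{j,k,l}/S_j$. This gives exchangeability. Let $q$ be the conditional probability that these choices produce the given pair, with $q=0$ off $\Omega_+$. Comparison with \eqref{eq:joint} yields
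\begin{equation}\label{eq:wq}
w_{\bg}=\E\Big[q\prod_jS_j^{n_j}e^{-\gamma_jS_j}\Big].
\end{equation}
The conditional density of $\mathbf T_{\bn}$ is $\prod_jS_j^{n_j}\gamma_j^{n_j-1}e^{-\gamma_jS_j}/\Gamma(n_j)$. Multiply it by $q$ and take expectations to get \eqref{eq:times}.
\end{proof}

Equation \eqref{eq:times} is \cite[Theorem~2.2]{James25}. The marginal EPPFs are the integrals of $p_{\mathrm{fine}}f_{\bn}$ and $p_{\mathrm{coarse}}f_{\bn}$, divided by $\Pb(\Omega_+)$. Dividing the joint EPPF by them gives the two kernels of the marginalized duality in \cite[Section~2.9]{James25}.

\section{Mass Partitions and Bridges from the Coupling}\label{sec:bridges}

Keep $t=1$, so that $l$ ranges over the species with $t_l\le1$, and read $0/0$ as $0$. Put $z_{j,l}=\sum_ks_{j,k,l}$, so that $S_j=\sum_lz_{j,l}$. The fine, coagulating, coarse and fragmenting masses are
\[
P_{j,k,l}=\frac{s_{j,k,l}}{S_j},\qquad Q_{0,l}=\frac{\lambda_l}{S_0},\qquad V_{j,l}=\frac{z_{j,l}}{S_j},\qquad Q_{j,k,l}=\frac{s_{j,k,l}}{z_{j,l}}.
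\]
Each family is a mass partition, once ranked, whenever its denominator is positive. The bridges are
\begin{align*}
F_j(y)&=\sum_{k,l}P_{j,k,l}\I{U_{j,k,l}\le y},& G_0(y)&=\sum_lQ_{0,l}\I{Y_l\le y},\\
G_j(y)&=\sum_lV_{j,l}\I{Y_l\le y},& F_{j,l}(y)&=\sum_kQ_{j,k,l}\I{U_{j,k,l}\le y}.
\end{align*}
Let $F_j^\circ$ be $F_j$ with its tags replaced by $U^\circ_{j,k,l}=G_0(Y_l-)+Q_{0,l}U_{j,k,l}$.

\begin{prop}[Coupled Masses and Bridges]\label{prop:bridges}
Almost surely,
\[
V_{j,l}=\sum_kP_{j,k,l},\qquad P_{j,k,l}=V_{j,l}Q_{j,k,l},\qquad F_j=\sum_lV_{j,l}F_{j,l},\qquad G_j=F^\circ_j\circ G_0 .
\]
Moreover $(G_0,F_1^\circ,\dots,F_J^\circ)$ has the same law as $(G_0,F_1,\dots,F_J)$.
\end{prop}

\begin{proof}
The first three identities restate the definitions. The fourth holds because $U^\circ_{j,k,l}\le G_0(y)$ exactly when $Y_l\le y$.

Now condition on $\sigma_0$, with $S_0>0$. For each $l$, the points $(s_{j,k,l},U^\circ_{j,k,l})_k$ form a PRM with mean $S_0\tau_j(ds)\,du$, where $u$ ranges over $(G_0(Y_l-),G_0(Y_l))$. These intervals are disjoint and have total length one. The union over $l$ is therefore a PRM with mean $S_0\tau_j(ds)\,du$ on $(0,\infty)\times(0,1)$, independently over $j$. By superposition the same holds with the original tags. If $S_0=0$, all the bridges vanish.
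\end{proof}

\begin{rem}[The Choice of Tags]
The identity $G_j=F_j\circ G_0$ of~\cite{James25} thus holds in law, jointly in $j$, for the independent tags $U$. It holds pathwise for the tags $U^\circ$, which follow the convention of \cite[Section~5.1.1]{James25}.
\end{rem}

\section{The Stable Case: Recovering Pitman's Duality}\label{sec:stable}

Let $J=1$, $0<\beta<\alpha<1$ and $\delta=\beta/\alpha$, and take $\psi_1(\gamma)=\gamma^\alpha$ and $\Psi_0(\gamma)=\gamma^\delta$. With rising factorials, $\psi_1^{(c)}(\gamma)=\alpha(1-\alpha)_{c-1}\gamma^{\alpha-c}$, and similarly for $\Psi_0$. Hence
\[
w_\gamma=e^{-\gamma^\beta}\gamma^{r\beta-n}\,\delta^r\alpha^K\,\Xi,\qquad \Xi=\prod_B(1-\delta)_{x_B-1}\prod_b(1-\alpha)_{|b|-1}.
\]
For $\theta>-\beta$, integrate \eqref{eq:wq} against $\gamma^{n+\theta-1}d\gamma/\Gamma(n+\theta)$. This computes $\E[qS_1^{-\theta}]$, and the case $n=1$ computes $\E[S_1^{-\theta}]$. Under the law tilted by $S_1^{-\theta}$, the joint EPPF is their ratio,
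\begin{equation}\label{eq:stable}
\frac{(1+\theta/\beta)_{r-1}}{(1+\theta)_{n-1}}\,\delta^{r-1}\alpha^{K-1}\,\Xi .
\end{equation}
The two-parameter EPPF for $K$ blocks of sizes $c_k$ summing to $n$ is
\[
p_{\alpha,\theta}(c_1,\dots,c_K)=\frac{\alpha^{K-1}(1+\theta/\alpha)_{K-1}}{(1+\theta)_{n-1}}\prod_k(1-\alpha)_{c_k-1}.
\]
Substitution shows that \eqref{eq:stable} equals both sides of
\[
p_{\delta,\theta/\alpha}\big((x_B)_B\big)\;p_{\alpha,\theta}\big((|b|)_b\big)=p_{\beta,\theta}\big((|B|)_B\big)\prod_Bp_{\alpha,-\beta}\big((|b|)_{b\subseteq B}\big).
\]
This is the duality of \cite[Theorem~12]{Pit99} for these parameters.

\section{The Dynamic Framework}\label{sec:dynamic}

\subsection{The L\'evy Process Lift}

Theorem~\ref{thm:main} already holds for all $t$. Define the masses, bridges and partitions at time $t$ as before, using the species born by time $t$. The partitions of $[\bn]$ are defined as soon as every $\sigma_j(\sigma_0(t))$ is positive.

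\begin{prop}[Duality at Every Time]\label{prop:lift}
The points $(t_l,(z_{j,l})_{j=1}^J,\lambda_l)$ form a PRM with mean $dt\otimes\nu$. The four components \eqref{eq:system} are functions of a marked version of this PRM, and jointly have stationary independent increments in $t$. Almost surely, $\Pi^{(1)}(t)$ refines $\Pi^{(2)}(t)$ at all times at which they are defined. For each $t>0$, Theorem~\ref{thm:eppf}, Corollary~\ref{cor:times} and Proposition~\ref{prop:bridges} hold with $t\tau_0$ in place of $\tau_0$, and the kernel $p_{\mathrm{frag}}$ does not depend on $t$.
\end{prop}

\begin{proof}
Mark each species by the sizes, tags and counts of its subspecies. Given $\sigma_0$, these marks are independent, with laws that depend only on $\lambda_l$, and the $z_{j,l}$ are independent copies of the $\sigma_j(\lambda_l)$. By (P1) the marked species form a PRM whose mean is $dt$ times a fixed measure, and its projection has mean $dt\otimes\nu$. The system \eqref{eq:system} collects the contributions of the points with $t_l\le t$, which gives stationary independent increments.

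The partitions are nested because each subspecies has one species. Finally, $u\mapsto\sigma_0(tu)$ has L\'evy measure $t\tau_0$, and the factor $t$ cancels in the ratios $\Psi_0^{(x_B)}(\gamma_0)/\kappa_B$.
\end{proof}

\subsection{The Normalized Processes}

The fourth implication in \cite[Theorem~2.1]{James25} also mentions homogeneous fragmentations, $\Lambda$-coalescents and $\Lambda$-Fleming-Viot processes. In \cite[Sections~6.3, 6.5 and 6.6]{James25} these are identified with the normalized masses and bridges, run forward or backward in $t$. We do not prove this part, because it is false in the principal example.

\begin{prop}[A Counterexample]\label{prop:counter}
In the stable setting of Section~\ref{sec:stable}, without tilting, the coarse mass partition $(\mathbf V(t))_{t>0}$ is neither a fragmentation nor a coalescent, in either direction of time. The coarse bridges do not form a $\Lambda$-Fleming-Viot process.
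\end{prop}

\begin{proof}
Let $h(t)$ be the sum of the squared masses of $\mathbf V(t)$. Its mean is the probability that two individuals share a species. By Corollary~\ref{cor:times} with $t\tau_0$,
\[
\E h(t)=\int_0^\infty\gamma\,e^{-t\gamma^\beta}\,t\beta(1-\beta)\gamma^{\beta-2}\,d\gamma=1-\beta\qquad\text{for all }t>0 .
\]
Fix $0<a<b$. The $z_{1,l}$ are the jumps of the $\beta$-stable subordinator $\sigma_1\circ\sigma_0$, so $h(a)<1$ almost surely. With positive probability, exactly one jump in $(a,b]$ exceeds $1$. Given this event, its size has unbounded support and is independent of all other jumps. So with positive probability it carries a fraction greater than $\sqrt{h(a)}$ of the mass at time $b$, and then $h(b)>h(a)$. Since the means agree, $\Pb(h(b)<h(a))>0$ as well. But splitting masses never increases $h$, and merging them never decreases it.

A $\Lambda$-Fleming-Viot process~\cite{BLG03} only resamples existing types, so from a purely atomic state it acquires no new atoms. The coarse bridge is purely atomic at time $a$ and acquires new atoms $Y_l$ during $(a,b]$.
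\end{proof}

\begin{rem}[A Weaker Reading]
The measure $\nu$ can still serve as input to the standard constructions of such processes. Put $\rho_j=1-e^{-z_j}$, so that $\int\rho_j\,d\nu=\Psi_0(\psi_j(1))<\infty$. The image of $\nu$ under $\rho_j$, restricted to $(0,1)$, then has the form $\rho^{-2}\Lambda_j(d\rho)$ with $\Lambda_j$ finite. This is the condition needed for the Poisson constructions of a $\Lambda_j$-coalescent and its dual Fleming-Viot process~\cite{Pit99,BLG03}, and the $J$ constructions can share the event times $t_l$. The same bound makes the ranked split $(\rho_j,1-\rho_j)$ a dislocation measure in the sense of \cite[Chapter~3]{Ber06}. These constructions use further randomness and do not produce the normalized processes above.
\end{rem}

\end{document}
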